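\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Stable Rank Lifting at Nearly the Exact-Rank Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
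Let $X$ consist of $m$ inputs with projective separation $\theta$, let $R$ be a Gaussian matrix with $n$ columns, and let $\sigma$ be a positively homogeneous nonpolynomial activation of degree $q$. For integer $q$, Becchetti, Russo and Skorupinski \cite{BRS26} showed that $Z=\sigma(XR)$ has full row rank at width $O(m/\theta)$, and that its smallest singular value reaches the population level at width $\widetilde O(m/\theta^{2q+1})$. We ask whether stability really costs these additional powers of $\theta$, and show that it does not. For every fixed real $q\ge0$, a width of $\widetilde O(m/(\eps^2\theta))$ gives
\[
 (1-\eps)K\preceq \tfrac1n ZZ^\top\preceq(1+\eps)K,
\]
where $K$ is the population kernel, and $\Omega(m/\theta)$ neurons can be necessary for the smallest eigenvalue alone. The upper bound follows from a theorem that assumes nothing about the data. If $s_\lambda$ is the effective dimension of $K$, then
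\[
 \widetilde O\Bigl(s_\lambda^{\frac{2q}{2q+1}}\,(\tr K/\lambda)^{\frac1{2q+1}}\Bigr)
\]
ordinary Gaussian neurons spectrally approximate $K+\lambda I$, in any dimension. This is optimal up to logarithmic factors, and for ReLU it replaces the standard bound $\tr K/\lambda$ by $s_\lambda^{2/3}(\tr K/\lambda)^{1/3}$. The proof bounds all moments of the leverage of a random neuron, using the translation invariance of exponential sums and Gaussian hypercontractivity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A frozen random layer maps a dataset $X\in\R^{m\times d}$ to the feature matrix $Z=\sigma(XR)$, where $R\in\R^{d\times n}$ is standard Gaussian and $\sigma$ acts entrywise. A linear readout can fit all labels exactly when $\rank(Z)=m$, a property called \emph{rank lifting} in \cite{DBC26}. For the readout to have moderate norm, one needs more. Write $K=\E[ZZ^\top]/n$ and $\kappa=\lambda_{\min}(K)$. In the terminology of \cite{BRS26}, the lifting is \emph{stable} if $\lambda_{\min}(ZZ^\top)\ge n\kappa/4$.

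Suppose that the inputs are unit vectors with pairwise angles in $[\theta,\pi-\theta]$, and that $\sigma$ is nonpolynomial and positively homogeneous of integer degree $q$. The two main theorems of \cite{BRS26} give the following sufficient widths, for failure probability $\delta$:
\begin{equation}\label{eq:known}
 \text{exact: }\ \frac C\theta\max\Bigl\{m,\log\frac1\delta\Bigr\},
 \qquad
 \text{stable: }\ C_\sigma\frac{m}{\theta^{2q+1}}\log^{2q+\frac12}\Bigl(\frac{2m}\theta\Bigr)\log\frac m\delta .
\end{equation}
For ReLU these are $m/\theta$ and $m/\theta^3$ up to logarithms, and for squared ReLU they are $m/\theta$ and $m/\theta^5$.

There is a good reason to expect such a gap. The eigenvalue $\kappa$ can be as small as $\theta^{2q+1}$ \cite{LMX25}. Resolving a kernel matrix down to a level $\lambda$ generally takes about $\tr K/\lambda$ random features, and for the Fourier features of the Gaussian kernel this many are needed \cite{AKM17}. At $\lambda=\kappa$, this count is the stable bound in \eqref{eq:known}, up to logarithms.

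\subsection{Our Contributions and Techniques}

We study two questions. The first concerns the gap in \eqref{eq:known}, and the second is the more general question through which we answer it. Throughout, the activation is fixed and its degree $q\ge0$ may be any real number.

\begin{question}[The Price of Stability]\label{q:price}
As $\theta\to0$, does stable rank lifting need polynomially more neurons than exact rank lifting?
\end{question}

For every activation considered in \cite{BRS26}, the answer is no. In fact, the exact-rank width, multiplied by logarithmic factors, preserves the whole spectrum of $K$.

\begin{theorem}[Thms.~\ref{thm:stable} and \ref{thm:lower} informal]
For every dataset with projective separation $\theta$,
\[
 n\ge C_\sigma\frac{m\sqrt{\log m}}{\theta}\log^{q}\Bigl(\frac{2m}{\theta}\Bigr)\log\frac m\delta
 \quad\Longrightarrow\quad
 \Pb\Bigl(ZZ^\top\succeq\frac n2K\Bigr)\ge1-\delta .
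\]
A width of $\widetilde O(m/(\eps^2\theta))$ gives a two-sided $(1\pm\eps)$ approximation. Conversely, for every $\theta$ and every $m\ge\lceil q\rceil+2$, some dataset needs $n\ge c_\sigma m/\theta$ for stable rank lifting.
\end{theorem}

The optimal exponent of $1/\theta$ is therefore $1$ at every degree. For $q=0$, the upper bound agrees with \eqref{eq:known}. For each positive degree, it improves both the power of $\theta$ and the power of the logarithm.

\begin{question}[Lifting without Separation]\label{q:general}
For an arbitrary dataset and a level $\lambda>0$, how many Gaussian neurons make $ZZ^\top/n+\lambda I$ a spectral approximation of $K+\lambda I$?
\end{question}

There are two standard benchmarks \cite{AKM17,Bac17,RR17}. Up to logarithms, $N_\lambda=\tr K/\lambda$ ordinary features suffice. If features are instead sampled and reweighted according to their data-dependent leverage, then the smaller number $s_\lambda=\tr(K(K+\lambda I)^{-1})$ suffices. For homogeneous activations, the true cost of ordinary features turns out to be a weighted geometric mean of the two.

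\begin{theorem}[Thms.~\ref{thm:general} and \ref{thm:lower} informal]
For every dataset in every dimension, $\widetilde O(W_\lambda/\eps^2)$ neurons give a $(1\pm\eps)$ spectral approximation of $K+\lambda I$, where
\[
 W_\lambda=s_\lambda^{\frac{2q}{2q+1}}N_\lambda^{\frac1{2q+1}}.
\]
Throughout the range $C_\sigma\le s_\lambda\le N_\lambda/C_\sigma$, with $s_\lambda$ prescribed up to a constant factor, there are datasets that need $\Omega(W_\lambda)$ neurons.
\end{theorem}

For example, under a capacity condition $s_\lambda\lesssim N_\lambda^{\gamma}$ with $\gamma<1$, the sufficient number of ReLU features drops from $N_\lambda$ to $N_\lambda^{(1+2\gamma)/3}$. The features themselves are unchanged.

\paragraph{Exact versus stable rank lifting.}
For integer $q$, our hard datasets need $\widetilde\Omega(m/\theta)$ neurons even for exact rank, so the two worst-case widths agree up to logarithms. Integrality matters here. For $\sigma(t)=|t|^q$ with $q\notin\mathbb Z$, exact rank needs only $m$ neurons, while the stable width is still $\widetilde\Theta(m/\theta)$ (Observation~\ref{obs:exact}).

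We do not optimize the dependence of the constants on $q$, which must be at least exponential \cite[Appendix A.4]{BRS26}. We also do not determine the exact logarithmic factors. For two-sided approximation, their exponent must grow with $q$ (Proposition~\ref{prop:logs}).

\paragraph{Proof overview: upper bounds.}
The width needed for matrix concentration is governed by the \emph{leverage} $z^\top(K+\lambda I)^{-1}z$ of a feature column $z=\sigma(Xg)$. Its mean is $s_\lambda$, and the usual estimate $\|z\|_2^2/\lambda$ is about $N_\lambda$. We show that its $L^p$ norm is $O(p^qW_\lambda)$.

We write the singular part of $\sigma$ as a superposition of sinusoids, in which frequency $t$ has weight $t^{-q-1}$. For a sinusoidal activation, translating the weight vector rotates the feature vector. As a result, the leverage at one weight is at most an average of leverages at nearby weights, provided that the former is measured against a more spread-out Gaussian. Hypercontractivity converts this average into a moment bound that does not involve $d$.

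The extra spread is a factor of order $\sqrt p$. By homogeneity, this costs only $p^q$. Comparing Hermite coefficients then shows that the frequency-$t$ column has leverage $O(\min\{t^{2q+1}s_\lambda,N_\lambda\})$ with respect to $K$. Integrating over $t$ produces $W_\lambda$.

\paragraph{Proof overview: lower bounds.}
We place the data on $\Theta(m)$ short arcs that leave a common pole in orthogonal directions. A finite difference along each arc gives a test vector. Most of the population energy of these test vectors comes from neurons whose hyperplane passes within $O(\theta)$ of the pole. If $n\ll m/\theta$, there are fewer such neurons than test vectors, and some combination of the test vectors annihilates all of them.

\subsection{Related Work}

\paragraph{Rank lifting and minimum eigenvalues.}
The closest work is \cite{BRS26}, which builds on \cite{DBC26}. Eigenvalue bounds for neural kernels on separated data appear in \cite{PSG20,KMM24,LMX25,Son26,BRS26}. Our Lemma~\ref{lem:kappa} is the diagonal-dominance argument of \cite{PSG20,Son26,BRS26}. What is new here is the passage to finite width, for which \cite{KMM24,BRS26} use a width inversely proportional to the eigenvalue bound.

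\paragraph{Spectral approximation by random features.}
The leverage framework is due to \cite{Bac17,AKM17,RR17}. Rudi and Rosasco \cite{RR17} obtain feature counts between $s_\lambda$ and $N_\lambda$ by \emph{assuming} a bound on the largest leverage. Mei, Misiakiewicz and Montanari \cite{MMM22} assume hypercontractivity of the leading eigenspaces, and verify it for uniform data on the sphere and the cube. Our moment bound holds for all data.

For ReLU features, Zandieh et al.\ \cite{ZHA21} state a sufficient width of order $d\min\{\rank(X)^2,\|X\|^2/\lambda\}$, up to a logarithm. The second alternative is at least $N_\lambda$. The first cannot hold for all $\lambda$: for $d=2$ it is logarithmic in $m$, whereas $n\ge m$ is necessary when $\lambda\le\kappa$ and $\eps<1/2$.

\paragraph{Leverage of exponential sums.}
The idea of using translation invariance to pass from average to pointwise leverage comes from the one-dimensional theory of exponential sums \cite{BE06,CP19,AKM19,EMM20}. Lemma~\ref{lem:shift} combines it with Nelson's inequality \cite{Nel73}. At the origin, that lemma is closely related to Vyb\'iral's strengthening of the Schur product theorem \cite{Vyb20}. Lemma~\ref{lem:schur} is a consequence of a majorization theorem of Bapat and Sunder \cite{BS85}.

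\section{Setup and Assumptions}\label{sec:setup}

We write $C_q,c_q$ for positive constants depending only on $q$, and $C_\sigma,c_\sigma$ for those depending only on $\sigma$. Their values may change between occurrences. The vector $g\in\R^d$ and the scalar $\zeta$ are standard Gaussian, $\|\cdot\|$ is the operator norm, and $\circ$ is the entrywise product.

\paragraph{Projective separation.}
The matrix $X\in\R^{m\times d}$ has nonzero rows $x_i$. The matrix $U$ has rows $u_i=x_i/\|x_i\|_2$, and $G=UU^\top$. The next assumption is not used in Section~\ref{sec:general}.

\begin{assumption}[Projective separation]\label{as:sep}
We have $m\ge2$, and there is $\theta\in(0,\pi/2]$ with $|G_{ij}|\le\cos\theta$ for all $i\ne j$.
\end{assumption}

\paragraph{Activation functions.}
Fix a real $q\ge0$ and put $\sigma_0(x)=|x|^q$ and $\sigma_1(x)=\sgn(x)|x|^q$. Away from the origin, every positively homogeneous function of degree $q$ is a combination of these two. For a parity $\nu\in\{0,1\}$, let $\cP_\nu=\{\nu,\nu+2,\nu+4,\dots\}$. If $q\in\cP_\nu$, then $\sigma_\nu$ is the monomial $x^q$. Otherwise we call $\nu$ \emph{singular}. The following assumption is in force throughout.

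\begin{assumption}[Homogeneous nonpolynomial activation]\label{as:act}
We have $\sigma=\alpha_0\sigma_0+\alpha_1\sigma_1$ on $\R\setminus\{0\}$, with $\alpha_\nu\ne0$ for some singular $\nu$.
\end{assumption}

For integer $q$, this is exactly the class in \cite{BRS26}. Let $h_k$ be the orthonormal Hermite polynomials, let $\widehat f(k)=\E[f(\zeta)h_k(\zeta)]$, and put $\phi_0=\cos$ and $\phi_1=\sin$. The next lemma collects two classical computations, proved in Appendix~\ref{app:setup}. For integer $q$, its first part also follows from \cite[Lemma 4.4]{BRS26}.

\begin{lemma}[Hermite and Fourier expansions]\label{lem:expansions}
Let $\nu$ be singular. Then
\begin{equation}\label{eq:coeff}
 \widehat{\sigma_\nu}(k)^2\ge c_q(k+1)^{-q-\frac32}\qquad\text{for all }k\in\cP_\nu .
\end{equation}
If $q>0$, there is also $\gamma=\gamma(q,\nu)\ne0$ such that, for all $x\in\R$,
\begin{equation}\label{eq:fourier}
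 \gamma\,\sigma_\nu(x)=\sum_{k\in\cP_\nu}\frac{(-1)^{\lfloor k/2\rfloor}x^k}{k!\,(k-q)}+\int_1^\infty\phi_\nu(tx)\,\frac{dt}{t^{q+1}} .
\end{equation}
\end{lemma}

\paragraph{Kernels and leverage.}
Let $D=\diag(\|x_i\|_2^q)$. The columns of $Z=\sigma(XR)$ are independent copies of $z=D\sigma(Ug)$. We set $K=\E[zz^\top]$, $\widehat K=ZZ^\top/n$ and $\kappa=\lambda_{\min}(K)$. For any $f$ with $\E f(\zeta)^2<\infty$, the Hermite expansion (see \cite{DFS16}) gives
\begin{equation}\label{eq:hermite}
 \E\bigl[Df(Ug)f(Ug)^\top D\bigr]=\sum_{k\ge0}\widehat f(k)^2G_k,
 \qquad G_k:=DG^{\circ k}D\succeq0 .
\end{equation}
In particular, $K=\alpha_0^2K_0+\alpha_1^2K_1$, where $K_\nu$ is the kernel of $\sigma_\nu$. For $M\succeq0$ and $\lambda>0$, let $s_\lambda(M)=\tr(M(M+\lambda I)^{-1})$. We abbreviate
\[
 s_\lambda=s_\lambda(K),\qquad N_\lambda=\frac{\tr K}\lambda,\qquad
 W_\lambda=s_\lambda^{\frac{2q}{2q+1}}N_\lambda^{\frac1{2q+1}},\qquad
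 \tau_\lambda=z^\top(K+\lambda I)^{-1}z .
\]
Then $\E\tau_\lambda=s_\lambda\le W_\lambda\le N_\lambda$. In the semidefinite order, $M\mapsto s_\lambda(M)$ is increasing and concave, and $M\mapsto y^\top(M+\lambda I)^{-1}y$ is decreasing and convex. We need one further property, also proved in Appendix~\ref{app:setup}.

\begin{lemma}[Schur products increase effective dimension]\label{lem:schur}
For every $m\times m$ matrix $M\succeq0$, we have $s_\lambda(M)\le s_\lambda(M\circ G)$.
\end{lemma}

\paragraph{Standard tools.}
Let $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g)$ and $p\ge1$. Gaussian hypercontractivity \cite{Nel73}, \cite[Chapter 5]{Jan97} states that
\begin{equation}\label{eq:nelson}
 \|T_\rho f(g)\|_{L^{2p}}\le\|f(g)\|_{L^2}\quad\text{if }\rho^2\le\frac1{2p-1},
 \qquad
 \|Q(g)\|_{L^{2p}}\le(2p-1)^{k/2}\|Q(g)\|_{L^2},
\end{equation}
where $Q$ is any polynomial of degree at most $k$.

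We use the intrinsic-dimension matrix Bernstein inequality \cite[Chapter 7]{Tro15} in the form given in \cite[Section 4]{AKM17}. Let $Y_1,\dots,Y_n$ be independent copies of a symmetric random matrix $Y$ with $\|Y\|\le H$ and $\E Y^2\preceq V$. For $t\ge\sqrt{\|V\|/n}+2H/(3n)$,
\begin{equation}\label{eq:bernstein}
 \Pb\Bigl(\Bigl\|\frac1n\sum_jY_j-\E Y\Bigr\|\ge t\Bigr)\le\frac{8\tr V}{\|V\|}\exp\Bigl(-\frac{nt^2/2}{\|V\|+2Ht/3}\Bigr).
\end{equation}

\section{Spectral Approximation without Separation}\label{sec:general}

This section proves the upper bound for Question~\ref{q:general}. The rows of $X$ may have any lengths and may be repeated.

\begin{theorem}[Spectral approximation]\label{thm:general}
Let $0<\lambda\le\|K\|$ and $\eps,\delta\in(0,1)$. If
\[
 n\ge C_q\frac{W_\lambda}{\eps^2}\log^q\Bigl(\frac{8W_\lambda}\eps\Bigr)\log\frac{8s_\lambda}\delta,
\]
then $\widehat K+\lambda I\succeq(1-\eps)(K+\lambda I)$ with probability at least $1-\delta$. If the condition holds with $\log^q(8W_\lambda/(\eps\delta))$ in place of $\log^q(8W_\lambda/\eps)$, then with probability at least $1-\delta$,
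\[
 (1-\eps)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\eps)(K+\lambda I).
\]
\end{theorem}

The theorem follows by truncation from the next estimate, which is the core of the paper.

\begin{proposition}[Moments of the leverage]\label{prop:moments}
For all $\lambda>0$ and $p\ge1$,
\[
 \|\tau_\lambda\|_{L^p}\le C_q\,p^q\,W_\lambda .
\]
\end{proposition}

We first treat a single frequency. For $\xi\in\R^d$ and $v\ge0$, define
\[
 \Phi(\xi)=\begin{pmatrix}D\cos(U\xi)\\ D\sin(U\xi)\end{pmatrix}\in\R^{2m},
 \qquad
 A_v=\E\bigl[\Phi(\sqrt v\,g)\Phi(\sqrt v\,g)^\top\bigr].
\]
The off-diagonal blocks of $A_v$ vanish, by the symmetry $g\mapsto-g$. By the product-to-sum formulas, its diagonal blocks have entries $D_{ii}D_{jj}e^{-v}\cosh(vG_{ij})$ and $D_{ii}D_{jj}e^{-v}\sinh(vG_{ij})$. Thus
\begin{equation}\label{eq:blocks}
 A_v=A_v^{(0)}\oplus A_v^{(1)},\qquad A_v^{(\nu)}=\sum_{k\in\cP_\nu}e^{-v}\frac{v^k}{k!}\,G_k .
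\end{equation}

\begin{lemma}[Leverage against a wider Gaussian]\label{lem:shift}
Let $\eta,r>0$, $p\ge1$ and $v\ge2pr^2$. Then
\[
 \bigl\|\Phi(rg)^\top(A_{2v-r^2}+\eta I)^{-1}\Phi(rg)\bigr\|_{L^p}\le s_\eta(A_v).
\]
\end{lemma}

\begin{proof}
For $w\in\R^d$, let $O_w$ be the orthogonal matrix that rotates the coordinate plane $(i,m+i)$ by the angle $\langle u_i,w\rangle$, for each $i$. Then $\Phi(\xi+w)=O_w\Phi(\xi)$. Take $w\sim\mathcal N(0,(v-r^2)I_d)$ independent of $g$, and put $B=A_v+\eta I$ and $B'=A_{2v-r^2}+\eta I$. Since $\sqrt v\,g+w$ has covariance $(2v-r^2)I_d$,
\[
 B'=\E_w\bigl[O_wBO_w^\top\bigr].
\]
Let $\ell(\xi)=\|B^{-1/2}\Phi(\xi)\|_2$. This function is bounded above and away from zero, because $\|\Phi(\xi)\|_2^2=\tr D^2$. For all $a\in\R^{2m}$ and all $\xi,w$, Cauchy--Schwarz gives
\[
 \langle a,\Phi(\xi)\rangle^2=\langle O_w^\top a,\Phi(\xi-w)\rangle^2\le\bigl(a^\top O_wBO_w^\top a\bigr)\,\ell(\xi-w)^2 .
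\]
Dividing by $\ell(\xi-w)^2$ and averaging over $w$, we get $\langle a,\Phi(\xi)\rangle^2\,\E_w[\ell(\xi-w)^{-2}]\le a^\top B'a$. We optimize over $a$ and apply Jensen's inequality to $x\mapsto x^{-2}$:
\[
 \Phi(\xi)^\top(B')^{-1}\Phi(\xi)\le\frac1{\E_w[\ell(\xi-w)^{-2}]}\le\bigl(\E_w\,\ell(\xi-w)\bigr)^2 .
\]
Now set $\xi=rg$, $f(x)=\ell(\sqrt v\,x)$ and $\rho=r/\sqrt v$. Then $\E_w\,\ell(rg-w)=T_\rho f(g)$ and $\rho^2\le1/(2p)$. By \eqref{eq:nelson}, the norm in the statement is at most
\[
 \|T_\rho f(g)\|_{L^{2p}}^2\le\E f(g)^2=\tr(B^{-1}A_v)=s_\eta(A_v).\qedhere
\]
\end{proof}

We next measure sinusoids against the neural kernel. Fix $p\ge1$ and a parity $\nu$ with $\alpha_\nu\ne0$, and put $\mu=\lambda/\alpha_\nu^2$. Since $\alpha_\nu^2K_\nu\preceq K$,
\begin{equation}\label{eq:parts}
 s_\mu(K_\nu)\le s_\lambda,\qquad \tr K_\nu/\mu\le N_\lambda .
\end{equation}
For $f:\R\to\R$, define the seminorm
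\[
 \|f\|_*=\Bigl(\E\,\bigl\|(K_\nu+\mu I)^{-1/2}D\,f\bigl(Ug/\sqrt{2p}\bigr)\bigr\|_2^{2p}\Bigr)^{\frac1{2p}} .
\]

\begin{lemma}[Leverage of one frequency]\label{lem:frequency}
If $\nu$ is singular and $t\ge1$, then
\[
 \|\phi_\nu(t\,\cdot)\|_*^2\le C_q\min\{t^{2q+1}s_\lambda,\ N_\lambda\}.
\]
\end{lemma}

\begin{proof}
Since $|\phi_\nu|\le1$, the left side is at most $\tr D^2/\mu$. As $\tr K_\nu=\E|\zeta|^{2q}\tr D^2$, the bound by $C_qN_\lambda$ follows from \eqref{eq:parts}.

For the other bound, we average over the variance. Let
\[
 \bar A=\frac1{t^2}\int_0^{4t^2}A_v\,dv=\bar A^{(0)}\oplus\bar A^{(1)} .
\]
Put $r=t/\sqrt{2p}$, and let $v$ be uniform on $[t^2,2t^2]$, so that $v\ge2pr^2$. Both $v$ and $2v-r^2$ take values in $[0,4t^2]$ and have density at most $t^{-2}$. Hence $\E_vA_v\preceq\bar A$ and $\E_vA_{2v-r^2}\preceq\bar A$. For every $\eta>0$, we obtain
\begin{equation}\label{eq:averaged}
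\begin{aligned}
 \bigl\|\Phi(rg)^\top(\bar A+\eta I)^{-1}\Phi(rg)\bigr\|_{L^p}
 &\le\E_v\bigl\|\Phi(rg)^\top(A_{2v-r^2}+\eta I)^{-1}\Phi(rg)\bigr\|_{L^p}\\
 &\le\E_v\,s_\eta(A_v)\le s_\eta(\bar A).
\end{aligned}
\end{equation}
The first step uses monotonicity and convexity of the inverse, followed by Minkowski's inequality. The second is Lemma~\ref{lem:shift}. The third uses concavity and monotonicity of $s_\eta$.

By \eqref{eq:blocks}, the coefficient of $G_k$ in the block of $\bar A$ with the parity of $k$ is
\[
 \frac1{t^2}\int_0^{4t^2}e^{-v}\frac{v^k}{k!}\,dv
 \le\frac{e^4}{t^2}\int_0^\infty e^{-v(1+t^{-2})}\frac{v^k}{k!}\,dv
 =\frac{e^4}{t^2}(1+t^{-2})^{-k-1}
 \le\frac{C_q\,t^{2q+1}}{(k+2)^{q+\frac32}} .
\]
In the last step we used $1+x\ge e^{x/2}$ on $[0,1]$, and $e^{-y}\le C_qy^{-q-3/2}$ for $y>0$. Compare this with \eqref{eq:coeff}, noting that $G_k\circ G=G_{k+1}$ switches the parity. With $\beta=C_qt^{2q+1}$, we find
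\[
 \bar A^{(\nu)}\preceq\beta K_\nu,\qquad \bar A^{(1-\nu)}\circ G\preceq\beta K_\nu .
\]
Choose $\eta=\beta\mu$. Lemma~\ref{lem:schur} and \eqref{eq:parts} give
\[
 s_\eta(\bar A)\le s_\eta(\bar A^{(\nu)})+s_\eta(\bar A^{(1-\nu)}\circ G)\le2s_{\beta\mu}(\beta K_\nu)=2s_\mu(K_\nu)\le2s_\lambda .
\]
Moreover, $(K_\nu+\mu I)^{-1}\preceq\beta(\bar A^{(\nu)}+\eta I)^{-1}$, and $D\phi_\nu(rUg)$ is the corresponding block of $\Phi(rg)$. Therefore \eqref{eq:averaged} yields $\|\phi_\nu(t\,\cdot)\|_*^2\le2\beta s_\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
If $q=0$, then $\|z\|_2^2\le m(|\alpha_0|+|\alpha_1|)^2\le2\tr K$ almost surely, so $\tau_\lambda\le2N_\lambda=2W_\lambda$. Assume now that $q>0$. The triangle inequality and $K\succeq\alpha_\nu^2K_\nu$ give
\[
 \sqrt{\tau_\lambda}\le\sum_{\nu:\,\alpha_\nu\ne0}\bigl\|(K_\nu+\lambda\alpha_\nu^{-2}I)^{-1/2}D\sigma_\nu(Ug)\bigr\|_2 .
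\]
By homogeneity, the term indexed by $\nu$ has $L^{2p}$ norm $(2p)^{q/2}\|\sigma_\nu\|_*$. It thus suffices to fix $\nu$ and prove
\begin{equation}\label{eq:goal}
 \|\sigma_\nu\|_*\le C_q\sqrt{W_\lambda}.
\end{equation}

Consider first a monomial $x^k$, and let $M_k$ be its kernel \eqref{eq:hermite}. The coordinates $Q_i(g)$ of $(K_\nu+\mu I)^{-1/2}D(Ug)^{\circ k}$ are polynomials of degree at most $k$. By \eqref{eq:nelson},
\begin{equation}\label{eq:monomial}
 \|x^k\|_*^2\le(2p)^{-k}\sum_i\|Q_i(g)\|_{L^{2p}}^2\le\sum_i\E Q_i(g)^2=\tr\bigl((K_\nu+\mu I)^{-1}M_k\bigr).
\end{equation}
If $\nu$ is not singular, then $\sigma_\nu=x^q$ and $M_q=K_\nu$. Hence $\|\sigma_\nu\|_*^2\le s_\lambda\le W_\lambda$, as required.

Suppose that $\nu$ is singular, and let $k\in\cP_\nu$. The Hermite expansion of $x^k$ involves only degrees $j\le k$ in $\cP_\nu$, and each squared coefficient is at most $\E\zeta^{2k}\le2^kk!$. By \eqref{eq:coeff}, we have $M_k\preceq C_q2^kk!\,(k+1)^{q+3/2}K_\nu$. Then \eqref{eq:monomial} gives
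\[
 \sum_{k\in\cP_\nu}\frac{\|x^k\|_*}{k!\,|k-q|}
 \le C_q\sqrt{s_\lambda}\sum_{k\in\cP_\nu}\frac{2^{k/2}(k+1)^{\frac q2+\frac34}}{\sqrt{k!}\,|k-q|}
 \le C_q\sqrt{s_\lambda}.
\]
Next let $T=(N_\lambda/s_\lambda)^{1/(2q+1)}\ge1$, so that $s_\lambda T=N_\lambda T^{-2q}=W_\lambda$. By Lemma~\ref{lem:frequency},
\[
 \int_1^\infty\|\phi_\nu(t\,\cdot)\|_*\frac{dt}{t^{q+1}}
 \le C_q\sqrt{s_\lambda}\int_1^T\frac{dt}{\sqrt t}+C_q\sqrt{N_\lambda}\int_T^\infty\frac{dt}{t^{q+1}}
 \le C_q\Bigl(2+\frac1q\Bigr)\sqrt{W_\lambda}.
\]
Applying Minkowski's inequality to \eqref{eq:fourier} and inserting the last two estimates proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $y=(K+\lambda I)^{-1/2}z$, and let $y_1,\dots,y_n$ be the corresponding images of the columns of $Z$. Put $\Sigma=\E[yy^\top]$ and $\widehat\Sigma=\frac1n\sum_jy_jy_j^\top$. The two inequalities to be proved are $\widehat\Sigma\succeq\Sigma-\eps I$ and $\widehat\Sigma\preceq\Sigma+\eps I$. We have $\|y\|_2^2=\tau_\lambda$ and $\tr\Sigma=s_\lambda$. Since $\lambda\le\|K\|$, also $\frac12\le\|\Sigma\|\le1$, and so $W_\lambda\ge s_\lambda\ge\frac12$.

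For $p\ge1$, let $H=eC_qp^qW_\lambda$, with the constant from Proposition~\ref{prop:moments}. Then $\E\tau_\lambda^p\le H^pe^{-p}$, which implies
\[
 \Pb(\tau_\lambda>H)\le e^{-p},\qquad \E\bigl[\tau_\lambda\one_{\{\tau_\lambda>H\}}\bigr]\le He^{-p}.
\]
If $p_0=C_q\log(8W_\lambda/\eps)$ with a large enough constant, then $He^{-p}\le\eps/2$ for every $p\ge p_0$. For such $p$, the truncated matrix $Y=yy^\top\one_{\{\tau_\lambda\le H\}}$ satisfies
\[
 \|\E Y-\Sigma\|\le\eps/2,\qquad\|Y\|\le H,\qquad\E Y^2\preceq H\Sigma .
\]
Let $Y_j$ be the truncation of $y_jy_j^\top$. We apply \eqref{eq:bernstein} with $V=H\Sigma$ and $t=\eps/2$, which is allowed once $n\ge11H/\eps^2$. It follows that
\begin{equation}\label{eq:truncated}
 n\ge\frac{11H}{\eps^2}\log\frac{32s_\lambda}\delta
 \quad\Longrightarrow\quad
 \Pb\Bigl(\Bigl\|\frac1n\sum_jY_j-\Sigma\Bigr\|>\eps\Bigr)\le\frac\delta2 .
\end{equation}
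Since $\widehat\Sigma\succeq\frac1n\sum_jY_j$, the choice $p=p_0$ proves the first assertion.

For the second, choose $p=p_0+\log(2n/\delta)$. With probability at least $1-\delta/2$ no column is truncated, so it remains to check the hypothesis of \eqref{eq:truncated}. Put $L=\log(8W_\lambda/(\eps\delta))$ and write $n=x\,\eps^{-2}W_\lambda L^q\log(8s_\lambda/\delta)$ with $x\ge1$. Then $p\le C_qL(1+\log x)$. The hypothesis therefore follows from $x\ge C_q(1+\log x)^q$, which holds for all $x$ above a constant depending only on $q$.
\end{proof}

\section{Stable Rank Lifting}\label{sec:stable}

We now answer Question~\ref{q:price}, and show that both of our upper bounds are optimal up to logarithmic factors for constant $\eps$.

\begin{theorem}[Stable rank lifting]\label{thm:stable}
Let $X$ satisfy Assumption~\ref{as:sep}, and let $\eps,\delta\in(0,1)$. If
\[
 n\ge C_\sigma\frac{m\sqrt{\log m}}{\eps^2\theta}\log^q\Bigl(\frac{2m}{\eps\theta}\Bigr)\log\frac m\delta,
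\]
then $\widehat K\succeq(1-\eps)K$ with probability at least $1-\delta$. On this event, $\lambda_{\min}(ZZ^\top)\ge(1-\eps)n\kappa$. If the condition holds with $\log^q(2m/(\eps\theta\delta))$ in place of $\log^q(2m/(\eps\theta))$, then $(1-\eps)K\preceq\widehat K\preceq(1+\eps)K$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Necessary width]\label{thm:lower}
Let $m\ge\lceil q\rceil+2$.
\begin{enumerate}
\item For every $\theta\in(0,\pi/2]$, there are $m$ unit vectors satisfying Assumption~\ref{as:sep} such that $\kappa\ge c_\sigma\theta^{2q+1}$ and
\[
 \Pb\bigl(\lambda_{\min}(ZZ^\top)\ge n\kappa/4\bigr)\ge\tfrac12\quad\Longrightarrow\quad n\ge c_\sigma m/\theta .
\]
\item For every $N\ge C_\sigma m$, there are $m$ unit vectors and $0<\lambda\le\|K\|$ such that $m/2\le s_\lambda\le m$, $N_\lambda=N$, and
\[
 \Pb\bigl(\widehat K+\lambda I\succeq\tfrac34(K+\lambda I)\bigr)\ge\tfrac12\quad\Longrightarrow\quad n\ge c_\sigma W_\lambda .
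\]
\end{enumerate}
\end{theorem}

Both proofs use the population estimate of \cite{PSG20,Son26,BRS26}, in the following form.

\begin{lemma}[Population eigenvalue]\label{lem:kappa}
Suppose that $X$ has unit rows, that $L\ge1$, and that $G^{\circ k}\succeq\frac12I$ for all $k\ge L$. Then $\kappa\ge c_\sigma L^{-q-1/2}$.
\end{lemma}

\begin{proof}
Choose a singular $\nu$ with $\alpha_\nu\ne0$. By \eqref{eq:hermite} and \eqref{eq:coeff},
\[
 K\succeq\frac{c_q\alpha_\nu^2}2\sum_{k\in\cP_\nu,\ k\ge L}(k+1)^{-q-\frac32}\,I\succeq c_\sigma L^{-q-\frac12}I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Normalizing the rows replaces $K$ and $\widehat K$ by $D^{-1}KD^{-1}$ and $D^{-1}\widehat KD^{-1}$. This does not affect the semidefinite inequalities, so we may assume $X=U$. Since $\cos\theta\le e^{-\theta^2/2}$, Gershgorin's theorem gives $G^{\circ k}\succeq\frac12I$ for $k\ge L=2\log(2m)/\theta^2\ge1$. Take $\lambda=\kappa$. Using $s_\kappa\le m$, $\tr K=m\,\E\sigma(\zeta)^2$ and Lemma~\ref{lem:kappa}, we obtain
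\[
 W_\kappa\le m\Bigl(\frac{\E\sigma(\zeta)^2}\kappa\Bigr)^{\frac1{2q+1}}\le C_\sigma m\sqrt L\le C_\sigma\frac{m\sqrt{\log m}}\theta .
\]
Apply Theorem~\ref{thm:general} with accuracy $\eps/2$. The resulting error term satisfies $\frac\eps2(K+\kappa I)\preceq\eps K$, which proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the first part. Put $b=\lceil q\rceil+1$. If $\theta>1/(2b+2)$, take $m$ orthonormal vectors. Lemma~\ref{lem:kappa} applies with $L=1$, and $n\ge m\ge m/((2b+2)\theta)$ is necessary for full rank. From now on, assume $\theta\le1/(2b+2)$.

\emph{The dataset.} Let $r=\lfloor m/(b+1)\rfloor\ge m/(2b+2)$, and let $e_0,e_1,\dots$ be orthonormal. Define $r$ arcs of $b+1$ points each by
\[
 u_{j,l}=\frac{e_0+2l\theta e_j}{\omega_l},\qquad\omega_l=\sqrt{1+4l^2\theta^2},\qquad 1\le j\le r,\quad1\le l\le b+1 .
\]
Add unused basis vectors to reach $m$ points. The angle between $u_{j,l}$ and $e_0$ is $\arctan(2l\theta)$, and $\arctan$ has derivative at least $1/2$ on $[0,1]$. Hence the points of one arc are at angle at least $\theta$ from each other and from $e_0$. The inner product of two points not on a common arc is the product of their $e_0$-coordinates. So $0\le G_{ii'}\le\cos\theta$ for all $i\ne i'$, and Assumption~\ref{as:sep} holds.

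For $k\ge1$, let $w_k=(\langle u_i,e_0\rangle^k)_{i\le m}$. The matrix $G^{\circ k}-w_kw_k^\top$ is block diagonal, with blocks of size at most $b+1$. Each of its entries differs from the corresponding entry of $I$ by at most $2\cos^k\theta$. Thus $G^{\circ k}\succeq\frac12I$ for $k\ge2\log(4b+4)/\theta^2$, and Lemma~\ref{lem:kappa} gives $\kappa\ge c_\sigma\theta^{2q+1}$.

\emph{The test vectors.} We extend the three-point ReLU relation of \cite[Proposition A.3]{BRS26} to higher differences. Let $a_j\in\R^m$ be supported on arc $j$, with entries $(-1)^l\binom b{l-1}\omega_l^q$. These vectors are orthogonal and have norm at least $1$. Writing $\zeta_j=\langle e_j,g\rangle$, we have almost surely
\[
 F_j(g):=\langle a_j,\sigma(Ug)\rangle=\sum_{l=1}^{b+1}(-1)^l\binom b{l-1}\sigma(\zeta_0+2l\theta\zeta_j).
\]
Up to sign, this is a $b$-th finite difference with step $2\theta\zeta_j$. Put $y=4(b+1)\theta|\zeta_j|$, so that all arguments of $\sigma$ lie within $y/2$ of $\zeta_0$. If $|\zeta_0|\le y$, then $|F_j|\le C_\sigma y^q$. If $|\zeta_0|>y$, the bound $|\sigma^{(b)}(x)|\le C_\sigma|x|^{q-b}$ gives $|F_j|\le C_\sigma y^b|\zeta_0|^{q-b}$. Since $b-q\ge1$, in both cases $|F_j|\le C_\sigma y^{q+1}/|\zeta_0|$. The variables $\zeta_0$ and $\zeta_j$ are independent, so for a large enough constant $\Lambda=\Lambda(\sigma)$,
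\begin{equation}\label{eq:far}
 \E\bigl[F_j^2\one_{\{|\zeta_0|>\Lambda\theta\}}\bigr]\le\frac{C_\sigma\theta^{2q+2}}{\Lambda\theta}\le\frac\kappa{64}.
\end{equation}

\emph{Counting neurons.} Call a neuron \emph{near} if $|\zeta_0|\le\Lambda\theta$, and \emph{far} otherwise. Each neuron is near with probability at most $\Lambda\theta$. Suppose that $n\le r/(8\Lambda\theta)$. By Markov's inequality, the probability of more than $r/2$ near neurons is at most $1/4$. Let $S$ be the sum of $\sum_{j\le r}F_j^2$ over all far neurons. By \eqref{eq:far}, the probability that $S\ge nr\kappa/8$ is at most $1/8$.

With probability at least $5/8$, neither event occurs. In that case, the vectors in the span of $a_1,\dots,a_r$ that are orthogonal to all near columns of $Z$ form a subspace of dimension at least $r/2$. The compression of $ZZ^\top$ to this subspace has trace at most $S$. Hence $\lambda_{\min}(ZZ^\top)\le2S/r<n\kappa/4$. Success with probability $1/2$ therefore requires $n>r/(8\Lambda\theta)\ge c_\sigma m/\theta$.

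\emph{The second part.} Let $c_1=c_1(\sigma)$ be such that $\kappa\ge c_1\theta^{2q+1}$ in the first part. Set $\lambda=m\,\E\sigma(\zeta)^2/N$, and define $\theta$ by $c_1\theta^{2q+1}=\lambda$. For $N\ge C_\sigma m$ we have $\theta\le1$, and we take the dataset from the first part. Then $N_\lambda=N$ and $\lambda\le\kappa$, so $m/2\le s_\lambda\le m$. The inequality $\widehat K+\lambda I\succeq\frac34(K+\lambda I)$ implies $\lambda_{\min}(\widehat K)\ge\frac34\kappa-\frac14\lambda\ge\kappa/2$. If it holds with probability at least $1/2$, the first part gives
\[
 n\ge c_\sigma\frac m\theta\ge c_\sigma\,m\Bigl(\frac Nm\Bigr)^{\frac1{2q+1}}\ge c_\sigma W_\lambda.\qedhere
\]
\end{proof}

\begin{remark}[Implication for ReLU and for the readout]
For ReLU and unit inputs, Theorem~\ref{thm:stable} and Lemma~\ref{lem:kappa} give
\[
 n\ge C\frac{m\sqrt{\log m}}\theta\log\frac{2m}\theta\log\frac m\delta
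 \quad\Longrightarrow\quad
 \Pb\Bigl(\lambda_{\min}(ZZ^\top)\ge\frac{c\,n\theta^3}{\log^{3/2}m}\Bigr)\ge1-\delta .
\]
The width used for this conclusion in \cite{BRS26} is larger by a factor of order $\theta^{-2}\log m$. The semidefinite bound also says more than the eigenvalue bound. When $\widehat K\succeq(1-\eps)K$, the minimum-norm solution of $Zw=y$ satisfies
\[
 n\|w\|_2^2=y^\top\widehat K^{-1}y\le\frac{y^\top K^{-1}y}{1-\eps}
\]
for all $y$ simultaneously. Every labeling is thus fitted with nearly its infinite-width norm.
\end{remark}

\bigskip
{\noindent\LARGE\bfseries Appendix}
\appendix

\section{Omitted Content from Section~\ref{sec:setup}}\label{app:setup}

\subsection{Hermite and Fourier Expansions}

\begin{proof}[Proof of Lemma~\ref{lem:expansions}]
If $q=0$, the only singular parity is $\nu=1$. The numbers $\widehat{\sgn}(k)^2$ are the Taylor coefficients of $\frac2\pi\arcsin$, which are positive and of order $k^{-3/2}$ for odd $k$.

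Let $q>0$. We have $\phi_\nu(x)=\sum_{k\in\cP_\nu}(-1)^{\lfloor k/2\rfloor}x^k/k!$, and no term has degree $q$. Let $P$ be the sum of the terms of degree less than $q$, and set
\[
 J(x)=\int_0^\infty\bigl(\phi_\nu(tx)-P(tx)\bigr)\frac{dt}{t^{q+1}} .
\]
The bracket is $O(t^k)$ with $k>q$ as $t\to0$, and $O(t^{k'})$ with $0\le k'<q$ as $t\to\infty$. So the integral converges absolutely. Rescaling $t$ shows that $J=\gamma\sigma_\nu$ with $\gamma=J(1)$, and that the integral of the absolute value is at most $C_q|x|^q$. Integrating the series of $\phi_\nu-P$ termwise over $(0,1]$, and $P$ termwise over $[1,\infty)$, gives \eqref{eq:fourier}.

Let $k\in\cP_\nu$ with $k>q$. Then $h_k$ is orthogonal to $P(t\,\cdot)$, and $\E[e^{it\zeta}h_k(\zeta)]=(it)^ke^{-t^2/2}/\sqrt{k!}$. Fubini's theorem and the duplication formula give
\[
 \gamma^2\,\widehat{\sigma_\nu}(k)^2=\frac1{k!}\Bigl(\int_0^\infty t^{k-q-1}e^{-t^2/2}\,dt\Bigr)^2
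 =\frac{\sqrt\pi}{2^{q+2}}\cdot\frac{\Gamma(\frac{k-q}2)^2}{\Gamma(\frac{k+1}2)\,\Gamma(\frac{k+2}2)} .
\]
This is positive, so $\gamma\ne0$. The ratio of Gamma functions is asymptotic to $(k/2)^{-q-3/2}$. For the finitely many $k\in\cP_\nu$ with $k<q$, Gaussian integration by parts gives
\[
 \sqrt{k!}\;\widehat{\sigma_\nu}(k)=\E\,\sigma_\nu^{(k)}(\zeta)=q(q-1)\cdots(q-k+1)\,\E|\zeta|^{q-k}>0 .
\]
Together these facts prove \eqref{eq:coeff}.
\end{proof}

\subsection{Effective Dimension of a Schur Product}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
Take spectral decompositions $M=\sum_i\mu_iv_iv_i^\top$ and $M\circ G=\sum_j\mu_j'w_jw_j^\top$ in orthonormal bases. Then $\mu_j'=\sum_iP_{ji}\mu_i$, where $P_{ji}=w_j^\top((v_iv_i^\top)\circ G)w_j$. These numbers are nonnegative by the Schur product theorem. Since $G$ has unit diagonal, $\sum_iP_{ji}=w_j^\top(I\circ G)w_j=1$ and $\sum_jP_{ji}=\tr((v_iv_i^\top)\circ G)=1$. Jensen's inequality for the concave function $x\mapsto x/(x+\lambda)$ completes the proof.
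\end{proof}

\section{Omitted Content from Section~\ref{sec:intro}}\label{app:intro}

\subsection{Exact Rank for Integer and Fractional Degrees}

\begin{observation}\label{obs:exact}
If $q$ is an integer, the datasets in the first part of Theorem~\ref{thm:lower} need $n\ge c_qm/(\theta\sqrt{\log m})$ for $\Pb(\rank(Z)=m)\ge1/2$. If $q$ is not an integer and $\sigma(1)\sigma(-1)\ne0$, then under Assumption~\ref{as:sep} the width $n=m$ gives full rank almost surely.
\end{observation}

\begin{proof}
Let $q$ be an integer, and use the notation from the proof of Theorem~\ref{thm:lower}. The orthonormal case follows from $n\ge m$. In the other case, $\sigma^{(b)}$ vanishes away from zero. Hence all the $F_j$ vanish unless $|\zeta_0|\le4(b+1)\theta\max_{1\le j\le r}|\zeta_j|$, an event of probability at most $C_q\theta\sqrt{\log m}$. Full rank requires at least $r$ neurons in this event, and Markov's inequality gives the claim.

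For noninteger $q$, we use a one-sided version of the facet argument in \cite[Lemma 3.2]{BRS26}. Fix $a\ne0$. The function $F(g)=\langle a,\sigma(Ug)\rangle$ is analytic on each chamber of the arrangement $\{u_i^\perp:a_i\ne0\}$. Given a chamber, choose a boundary point that lies on only one of these hyperplanes, say $u_i^\perp$. At distance $t>0$ along the inward normal, $F$ equals $a_i\sigma(\pm1)t^q$ plus a function analytic at $t=0$. Since $q\notin\mathbb Z$, this is not identically zero. Thus $F(g)\ne0$ almost surely, and each new column increases the rank until it reaches $m$.
\end{proof}

\subsection{Necessity of Degree-Dependent Logarithms}

\begin{proposition}\label{prop:logs}
Let $q\ge1$ and let $m$ be sufficiently large. There are $m$ unit vectors with projective separation $\pi/3$ such that $\Pb(\frac12K\preceq\widehat K\preceq\frac32K)\ge\frac12$ implies $n\ge c_\sigma m\log^{q-1}m$.
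\end{proposition}

\begin{proof}
Take $u_j=(e_0+e_j)/\sqrt2$ for $1\le j\le m$, and write $\zeta_j=\langle e_j,g\rangle$. By symmetry, assume $\sigma(1)\ne0$. The kernel acts on the orthogonal complement of the all-ones vector as a scalar $\alpha\le\E\sigma(\zeta)^2$. Let $\Pi$ be the projection onto this complement. The lower inequality forces $n\ge m$, and the upper one forces $\|\Pi z\|_2^2\le\frac32n\alpha$ for every column $z$.

With probability $1-o(1)$, one of the first $m$ neurons has $\zeta_0\ge\sqrt{\log m}$. The other coordinates of the first such neuron are independent standard Gaussians. With probability $1-o(1)$, at least $m/10$ of them lie in $[0,\frac12]$ and at least $m/10$ lie in $[1,\infty)$. Entries of $z$ from these two groups differ by at least
\[
 2^{-q/2}|\sigma(1)|\bigl((\zeta_0+1)^q-(\zeta_0+\tfrac12)^q\bigr)\ge c_\sigma\zeta_0^{q-1}.
\]
Hence $\|\Pi z\|_2^2\ge c_\sigma m\log^{q-1}m$ for this column, which proves the claim.
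\end{proof}

\end{document}
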